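\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Law}{Law}

\title{From Contraction to Sampling: A Short Proof of the Stochastic
Localization Guarantee for Spike-and-Slab Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Jiang's convergence theorem for the
Stochastic Localization sampler of a spike-and-slab quasi-posterior. One
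application of Jensen's inequality keeps the drift of the sampler near the
planted signal, and a count of large models does the same for the posterior.
The proof needs no model selection consistency, $\beta$-min condition or
Lipschitz estimate on the drift. The same bounds also determine the error of
the sampler on the finer scale of the posterior's own spread.
\end{abstract}

\section{Introduction}

Let $X\in\R^{n\times p}$ be a fixed design and let $y=X\beta^*+\epsilon$, where
$\epsilon\sim\cN(0,\sigma^2I_n)$ and $\beta^*$ is a fixed signal whose support
$z^*$ has size $k\geq1$. The sparsified likelihood of Atchad\'e and
Bhattacharyya \cite{AB}, combined with a Gaussian spike-and-slab prior, gives
the following posterior on vectors $\beta\in\R^p$ and models $z\subset[p]$:
\begin{equation}\label{eq:posterior}
\pi(\beta,z\mid y)\propto
\exp\Big(-\frac{\|y-X\beta_z\|^2}{2\sigma^2}\Big)
\prod_{i\in z}q\,\cN(\beta_i;0,\tau_1^2)
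\prod_{i\notin z}(1-q)\,\cN(\beta_i;0,\tau_0^2).
\end{equation}
Its $\beta$-marginal $\pi$ is a mixture of $2^p$ Gaussians. Jiang \cite{Jiang}
samples from $\pi$ with an Euler scheme for Stochastic Localization whose drift
uses only the models supplied by a warm start. The main theorem of that paper
\cite[Theorem 3.7]{Jiang} makes three assertions, valid with probability
$1-o_n(1)$. The scheme tracks the exact diffusion. A dimension-free number of
steps achieves $W_2$ error $\zeta\sqrt p$, for any $\zeta>0$. The total cost is
$O(c^kp^3)$.

We prove these assertions for the same algorithm, under weaker assumptions, in
Theorem~\ref{thm:main}. The idea is to compare the scheme and the diffusion
with $\beta^*$ instead of with each other. The drift is an exponentially
weighted average of ridge estimators, and it stays within $o(\sqrt p)$ of
$\beta^*$ whether or not the weights single out $z^*$. The posterior is also
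within $o(\sqrt p)$ of $\beta^*$, so the triangle inequality finishes the
proof.

This argument shows that the tolerance $\zeta\sqrt p$ is generous, since the
spread of $\pi$ is only about $\tau_0\sqrt p$. We therefore also show, in
Proposition~\ref{prop:sharp}, that the same lemmas give error
$\zeta\tau_0\sqrt p$, up to the estimation rate, in $O(\zeta^{-2})$ steps.

\subsection{Related Literature}
Stochastic Localization is due to Eldan \cite{Eldan}, and was made into a
sampler by El Alaoui, Montanari and Sellke \cite{AMS}. The proof in
\cite{Jiang}, which is the only earlier proof of the theorem known to us,
follows their plan. It combines a continuous-time convergence rate, a bound on
the truncation error of the drift, regularity of the drift in space and time,
and an induction on the discretization error. The truncation and regularity
bounds rest on model selection consistency, which is deduced from three
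theorems of \cite{AB}. None of these results is used here.

Other guarantees for spike-and-slab sampling \cite{MW,KSTZ25,KSTZ26} concern
different algorithms and the ordinary likelihood. General discretization bounds
for diffusion samplers, such as \cite{BDDD,AgB}, take the accuracy of the
approximate drift as an input, so they leave the statistical part of the present
theorem to be proved.

Our tools are borrowed. The Jensen step in Lemma~\ref{lem:drift} is the usual
one for exponential weights \cite{LB,DT,RT}. Bounding the evidence from below
and then integrating out the data, as in Proposition~\ref{prop:stat}, is the
standard way to discard sets of small prior mass \cite{GGV,CSV,AB}. Exact
Wasserstein errors of diffusion samplers for Gaussian targets, like the one in
Section~\ref{sec:sharp}, are computed in \cite{PG}. What we add is the
observation that the exponential weights bound holds uniformly over the tilts
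of the posterior, and that it can replace the discretization analysis.

\subsection{Notation \& Outline}
For $z\subset[p]$, $X_z$ consists of the columns $X_i$ with $i\in z$. The vector
$\beta_z$ is $\beta$ with the entries outside $z$ set to zero, and is viewed in
$\R^z$ when convenient. We write $\|\cdot\|$ for the Euclidean norm and $W_2$
for the associated Wasserstein distance. The constants in $\lesssim$, $\asymp$,
$O(\cdot)$ and $C$ depend only on those in Assumption~\ref{ass} and on $L$ in
\eqref{eq:scales}, and $n$ is always taken sufficiently large.
Section~\ref{sec:SL} treats the sampler. The one statistical fact it needs is
proved in Section~\ref{sec:stat}, from Lemmas~\ref{lem:weights} and
\ref{lem:drift} alone.

\section{Stochastic Localization Sampler}\label{sec:SL}
This section (1) fixes the setting and the algorithm; (2) bounds the drift; and
(3) deduces the convergence theorem, followed by its refinement.

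\subsection{Preliminaries: Assumptions and Algorithm}

\begin{assumption}\label{ass}
The numbers $\sigma,\delta,\omega>0$ are fixed, $n\to\infty$ and $n=o(p)$.
The prior and the signal satisfy
\[
r:=\frac q{1-q}\asymp p^{-1-\delta},\qquad
\tau_1\asymp\frac{\sigma p}{\sqrt n},\qquad
\tau_0\to0,\qquad \|\beta^*\|_\infty\lesssim1 .
\]
The design satisfies $\|X_i\|^2=n$ for all $i$ and
$\|Xv\|^2\geq\omega n\|v\|^2$ for all $k'$-sparse $v$, where $k'$ is an integer
with $2k+4(k+1)/\delta\leq k'\lesssim k$. In particular $k\leq k'\leq n$.
\end{assumption}

These conditions come from \cite[Assumptions 2.7 and 4.2, Section 4.2]{Jiang},
where $\tau_0\asymp\sigma/\sqrt n$ and the sparsity level is written
$k'\asymp k$.\footnote{Our explicit lower bound on $k'$ is no larger than the
level needed in \cite{Jiang}. The proof there uses the sparse eigenvalue at $k$
plus the model size bound of \cite[Theorem 2]{AB}. That bound is
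$k(1+2(1+c_0)/\delta)+4/\delta$, and $c_0\geq1$ for this choice of $\tau_1$.}
We have dropped the $\beta$-min condition, the cone-restricted eigenvalue
condition and the requirement $\log p=o(n)$. Fix a constant $L\geq1$ and set
\begin{equation}\label{eq:scales}
\eta:=\frac1n+\tau_0^2,\qquad
\rho^2:=k\Big(\frac{\log p}n+\tau_0^2\Big),\qquad
\Delta^2:=\eta+\frac{\log p}p,\qquad T:=\frac L\eta .
\end{equation}
Then $\Delta\to0$ and $k\eta\leq\rho^2\leq p\Delta^2$. We work with times
$t\in[0,T]$. Note that $T\leq Ln$, and that $T\to\infty$, so every fixed time
horizon is covered.

\paragraph{The diffusion.}
Let $a(\theta,t)$ be the mean of the probability measure proportional to
$e^{\langle\theta,\beta\rangle-t\|\beta\|^2/2}\pi(d\beta)$. Given a standard
Brownian motion $W$ in $\R^p$, the localization process is
\begin{equation}\label{eq:sde}
d\bar\theta(t)=a(\bar\theta(t),t)\,dt+dW(t),\qquad\bar\theta(0)=0 .
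\end{equation}
By \eqref{eq:drifts} below, $a$ is smooth and grows linearly, so there is a
unique strong solution. We use one classical fact about it (see
\cite[Chapter 7]{LS} or \cite{AMS}). If $\beta\sim\pi$ and $B$ is an independent
Brownian motion, then
\begin{equation}\label{eq:innovation}
\bar\theta\ \text{ has the law of }\ Y(t):=t\beta+B(t),
\qquad a(Y(t),t)=\E[\beta\mid Y(t'),\,t'\leq t].
\end{equation}
The second identity is Bayes' formula. It makes $Y(t)-\int_0^ta(Y(t'),t')\,dt'$
a continuous martingale with covariation $tI$, hence a Brownian motion, and this
gives the first.

\paragraph{The sampler.}
Call a model $z$ \emph{small} if $|z\cup z^*|\leq k'$. A \emph{warm-start
family} is any family $\cS$ of small models with $z^*\in\cS$. It may depend on
the data. Define $\hat a$ in the same way as $a$, but with \eqref{eq:posterior}
restricted to $z\in\cS$. The sampler \cite[Algorithm 3.1]{Jiang} with step size
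$h$ runs
\begin{equation}\label{eq:euler}
\theta_0=0,\qquad \hat a_j:=\hat a(\theta_j,jh),\qquad
\theta_{j+1}=\theta_j+h\hat a_j+W((j+1)h)-W(jh),
\end{equation}
and returns $\hat a_K$ after $K$ steps.

In \cite{Jiang} one is given a model $z_0\supset z^*$ with at most $s\asymp k$
false positives, and we take the level $k'\asymp k$ to be at least $k+s$. Our
definition then includes both the family of submodels of $z_0$ that is counted
in \cite[Lemma 3.4]{Jiang} and the family $\{z\supset z^*:|z|\leq k+s\}$ that is
written there.

\subsection{Spike-and-Slab Linear Regression: Drift Bound}

Fix $\theta\in\R^p$ and $t\in[0,T]$, and put $u:=\theta-t\beta^*$. The tilt of
\eqref{eq:posterior} is proportional to
$(r\tau_0/\tau_1)^{|z|}e^{-H_z(\beta)}$, where
\[
H_z(\beta):=\frac{\|y-X\beta_z\|^2-\|\epsilon\|^2}{2\sigma^2}
+\frac{\|\beta_z\|^2}{2\tau_1^2}+\frac{\|\beta_{z^c}\|^2}{2\tau_0^2}
+\frac t2\|\beta-\beta^*\|^2-\langle u,\beta-\beta^*\rangle .
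\]
The unknowns $\beta^*$ and $\epsilon$ enter only through an additive term that
is free of $z$ and $\beta$. Write
$A_z:=X_z^\top X_z/\sigma^2+(\tau_1^{-2}+t)I$ and
$g_z:=X_z^\top y/\sigma^2+\theta_z$. The quadratic $H_z$ is minimized at the
vector $v(z)$ given by
\begin{equation}\label{eq:v}
v(z)_z=A_z^{-1}g_z,\qquad v(z)_{z^c}=\frac{\theta_{z^c}}{\tau_0^{-2}+t}.
\end{equation}
By Gaussian integration, component $z$ has mean $v(z)$ and mass proportional to
\[
c(z):=b(z)\,e^{-H_z(v(z))},\qquad\text{where}\quad
b(z):=r^{|z|}\det\Big(\frac{\tau_1^2A_z}{1+t\tau_0^2}\Big)^{-1/2}.
\]
Consequently
\begin{equation}\label{eq:drifts}
a(\theta,t)=\frac{\sum_zc(z)v(z)}{\sum_zc(z)},\qquad
\hat a(\theta,t)=\sum_{z\in\cS}w(z)v(z),\qquad
w(z):=\frac{c(z)}{\sum_{z'\in\cS}c(z')}.
\end{equation}
Two crude bounds on the weights are all we need.

\begin{lemma}[Weights]\label{lem:weights}
For all $y$, $\theta$ and $t\leq T$, we have $\sum_zb(z)\lesssim1$ and
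$c(z^*)\geq(r/Cp)^k$.
\end{lemma}

\begin{proof}
Since $\tau_1\geq\tau_0$, we have $\tau_1^2A_z\succeq(1+t\tau_0^2)I$. Hence
$\sum_zb(z)\leq\sum_zr^{|z|}=(1+r)^p\lesssim1$. The diagonal entries of
$\tau_1^2A_{z^*}$ equal $1+\tau_1^2(t+n/\sigma^2)\lesssim p^2$, so Hadamard's
inequality gives $b(z^*)\geq(r/Cp)^k$. Finally,
$H_{z^*}(v(z^*))\leq H_{z^*}(\beta^*)=\|\beta^*\|^2/2\tau_1^2\lesssim k$.
\end{proof}

Let $\cE:=\{\|X^\top\epsilon\|_\infty\leq2\sigma\sqrt{n\log p}\}$. Each
$X_i^\top\epsilon$ is $\cN(0,\sigma^2n)$, so a union bound gives
$\mathbb P(\cE)\geq1-2/p$.

\begin{lemma}[The drift is near the signal]\label{lem:drift}
On $\cE$, for every warm-start family $\cS$, every $\theta\in\R^p$ and every
$t\leq T$,
\[
\|\hat a(\theta,t)-\beta^*\|^2\leq\sum_{z\in\cS}w(z)\|v(z)-\beta^*\|^2
\lesssim\rho^2+\eta^2\|\theta-t\beta^*\|^2 .
\]
\end{lemma}

\begin{proof}
The first inequality is convexity. For the second, Jensen's inequality and
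Lemma~\ref{lem:weights} give
\begin{equation}\label{eq:jensen}
\sum_{z\in\cS}w(z)H_z(v(z))\leq\log\sum_{z\in\cS}w(z)e^{H_z(v(z))}
=\log\frac{\sum_{z\in\cS}b(z)}{\sum_{z\in\cS}c(z)}
\leq\log\frac C{c(z^*)}\leq Ck\log p .
\end{equation}
We now bound each $H_z(v(z))$ from below. Let $d=d(z):=v(z)_z-\beta^*$, which is
$k'$-sparse because $z$ is small. The $i$th entry of $v(z)-\beta^*$ is $d_i$ if
$i\in z$. By \eqref{eq:v}, it is $(d_i+\tau_0^2u_i)/(1+t\tau_0^2)$ if
$i\notin z$. Thus
\begin{equation}\label{eq:vd}
\|v(z)-\beta^*\|\leq\|d\|+\tau_0^2\|u\| .
\end{equation}
The first term of $H_z(v(z))$ equals
$(\|Xd\|^2-2\langle X^\top\epsilon,d\rangle)/2\sigma^2$, and the next three are
nonnegative. Using the sparse eigenvalue bound, the event $\cE$ with
$\|d\|_1\leq\sqrt{k'}\|d\|$, and \eqref{eq:vd}, we get
\begin{align*}
H_z(v(z))&\geq\frac{\omega n}{2\sigma^2}\|d\|^2
-\Big(\frac2\sigma\sqrt{k'n\log p}+\|u\|\Big)\|d\|-\tau_0^2\|u\|^2\\
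&\geq\frac{\omega n}{4\sigma^2}\|d\|^2-C\big(k\log p+\eta\|u\|^2\big),
\end{align*}
where the second line is the AM--GM inequality. Averaging over $z$ and applying
\eqref{eq:jensen} yields
\[
\sum_{z\in\cS}w(z)\|d(z)\|^2\lesssim\frac{k\log p+\eta\|u\|^2}n
\leq\rho^2+\eta^2\|u\|^2 .
\]
The claim follows from \eqref{eq:vd} and $\tau_0^2\leq\eta$.
\end{proof}

\subsection{Spike-and-Slab Linear Regression: Convergence}

Lemma~\ref{lem:drift} holds for every $\theta$, so it applies directly to the
iterates.

\begin{lemma}[Pathwise bound]\label{lem:path}
On $\cE$, for $Kh\leq T$ and every continuous path $W$ with $W(0)=0$, the
iteration \eqref{eq:euler} satisfies
\[
M:=\max_{0\leq j\leq K}\|\hat a_j-\beta^*\|
\lesssim\rho+\eta\sup_{t\leq T}\|W(t)\| .
\]
\end{lemma}

\begin{proof}
Let $R$ denote the right-hand side and let $D_j:=\|\hat a_j-\beta^*\|$. Since
$\theta_j-jh\beta^*=W(jh)+h\sum_{i<j}(\hat a_i-\beta^*)$, Lemma~\ref{lem:drift}
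gives $D_j\leq CR+C\eta h\sum_{i<j}D_i$. Therefore
$D_j\leq CR(1+C\eta h)^j\leq Ce^{CL}R$.
\end{proof}

We can now prove the main result. The processes \eqref{eq:sde} and
\eqref{eq:euler} are driven by the same $W$, and in the rest of this section
expectations and laws are conditional on the data.

\begin{theorem}[Convergence of the sampler]\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-3/p$ over the data, the
following hold for every warm-start family $\cS$ and all $h>0$, $K\geq1$ with
$Kh\leq T$.
\begin{enumerate}
\item $\displaystyle
\E\max_{0\leq j\leq K}\|\hat a_j-a(\bar\theta(jh),jh)\|^2
+\E\max_{1\leq j\leq K}\frac{\|\theta_j-\bar\theta(jh)\|^2}{(jh)^2}
\lesssim p\Delta^2$.
\item $W_2(\pi,\Law(\hat a_K))\lesssim\sqrt p\,\Delta$.
\item If $\cS$ consists of submodels of a warm start $z_0$ with
$|z_0|\leq k+s\leq k'$, each step costs $O(2^{k+s}nk^2+p)$ arithmetic
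operations.
\end{enumerate}
In particular, with probability $1-o_n(1)$ over the data and the algorithm, for
all $1\leq j\leq K$,
\begin{equation}\label{eq:recursion}
\frac1{\sqrt p}\|\hat a_j-a(\bar\theta(jh),jh)\|
\leq\frac1{jh\sqrt p}\|\theta_j-\bar\theta(jh)\|+o_n(1)\leq o_n(1).
\end{equation}
For any fixed $K$, $h$ and $\zeta>0$, we have
$W_2(\pi,\Law(\hat a_K))\leq\zeta\sqrt p$ with probability $1-o_n(1)$. When
$s\asymp k$, the total cost is $O(c^sn^2k+p)$ for a constant $c$, and hence
$O(c^kp^3)$ after enlarging $c$.
\end{theorem}

\begin{proof}
Work on the event of Proposition~\ref{prop:stat}, where $\cE$ holds and
$W_2(\pi,\cN(\beta^*,\tau_0^2I))\lesssim\rho$. There,
\begin{equation}\label{eq:moment}
\int\|\beta-\beta^*\|^2\,\pi(d\beta)=W_2^2(\pi,\delta_{\beta^*})
\lesssim\rho^2+p\tau_0^2\lesssim p\Delta^2 .
\end{equation}
Let $\bar M:=\sup_{t\leq T}\|a(\bar\theta(t),t)-\beta^*\|$. By
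\eqref{eq:innovation}, the process $a(\bar\theta(t),t)-\beta^*$ is a martingale
whose second moment is at most \eqref{eq:moment}. Apply Doob's $L^2$ inequality
to this martingale, and also to $W$ in Lemma~\ref{lem:path}. This gives
\[
\E\bar M^2\lesssim p\Delta^2,\qquad
\E M^2\lesssim\rho^2+\eta^2pT\lesssim p\Delta^2 .
\]
Every value of the discrete drift is within $M+\bar M$ of every value of the
continuous drift. The Brownian terms cancel in $\theta_j-\bar\theta(jh)$, so
\[
\|\hat a_j-a(\bar\theta(jh),jh)\|\leq M+\bar M,\qquad
\|\theta_j-\bar\theta(jh)\|\leq jh\,(M+\bar M).
\]
This proves part 1. It also proves \eqref{eq:recursion}, because
$M+\bar M\leq\sqrt{p\Delta}$ with probability $1-O(\Delta)$ by Markov's
inequality. Part 2 follows from
$W_2(\pi,\Law(\hat a_K))\leq W_2(\pi,\delta_{\beta^*})+(\E M^2)^{1/2}$.

For part 3, removing a factor that does not depend on $z$ leaves
\begin{equation}\label{eq:computable}
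w(z)\propto b(z)\exp\Big(\frac12g_z^\top A_z^{-1}g_z
-\frac{\|\theta_z\|^2}{2(\tau_0^{-2}+t)}\Big).
\end{equation}
Forming and factoring $A_z$ gives this weight and the $z_0$-block of $v(z)$ in
$O(nk^2+k^3)=O(nk^2)$ operations, and there are at most $2^{k+s}$ models.
Outside $z_0$ all the $v(z)$ agree by \eqref{eq:v}, so the remaining coordinates
cost $O(p)$. The bounds on the total cost follow from $k\leq n\leq p$.
\end{proof}

This contains \cite[Theorem 3.7]{Jiang}. The recursion stated there is
\eqref{eq:recursion} with an additional term $e^{cjh}\sqrt h$ on the right. The
additive $p$ in our cost, left implicit there, is the cost of writing down a
vector in $\R^p$.

\subsection{Extension: Accuracy on the Scale of the Posterior}\label{sec:sharp}

The step size played no role in Theorem~\ref{thm:main}. Indeed, by
\eqref{eq:moment} even a point mass is within $o(\sqrt p)$ of $\pi$. The role of
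$h$ and $K$ appears on the scale $\tau_0\sqrt p$.

\begin{proposition}[Leading term of the error]\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, part 3,
\[
W_2(\pi,\Law(\hat a_K))=\kappa\,\tau_0\sqrt p+O(\rho),
\]
where $\kappa:=1-\sqrt V/\tau_0$ and $V:=\sum_{j=1}^Kh/(\tau_0^{-2}+jh)^2$.
Moreover,
\[
1-\tau_0\sqrt{Kh}\leq\kappa\leq h\tau_0^2+\frac1{Kh\tau_0^2}.
\]
\end{proposition}

\begin{proof}
Put $\lambda:=\tau_0^{-2}$. Clearly $V\leq Kh/\lambda^2$. Comparing the sum with
the integrals of $(\lambda+t)^{-2}$ over $[0,\infty)$ and $[h,(K+1)h]$ gives
$1\geq\lambda V\geq1-h/\lambda-\lambda/(Kh)$. Since
$0\leq\kappa=1-\sqrt{\lambda V}\leq1-\lambda V$, the bounds on $\kappa$ follow.

By \eqref{eq:v} and \eqref{eq:computable}, the iteration splits into two
autonomous blocks, $z_0$ and its complement. On the complement
$\theta_j=(\lambda+jh)\hat a_j$, so \eqref{eq:euler} becomes
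\[
\hat a_{j+1}=\hat a_j+\frac{W((j+1)h)-W(jh)}{\lambda+(j+1)h}.
\]
This block of $\hat a_K$ is therefore exactly $\cN(0,VI)$, and $\beta^*$
vanishes on it. The $z_0$-block is unchanged if $W$ is replaced by $W_{z_0}$.
Applying Lemma~\ref{lem:path} to that path gives
$\E\|(\hat a_K-\beta^*)_{z_0}\|^2\lesssim\rho^2+\eta^2k'T\lesssim\rho^2$. Since
also $k'V\leq k'\tau_0^2\lesssim\rho^2$, we obtain
$W_2(\Law(\hat a_K),\cN(\beta^*,VI))\lesssim\rho$. The result follows from
Proposition~\ref{prop:stat}, the triangle inequality, and
$W_2(\cN(\beta^*,VI),\cN(\beta^*,\tau_0^2I))=(\tau_0-\sqrt V)\sqrt p$.
\end{proof}

Suppose that $\tau_0\asymp\sigma/\sqrt n$, as in \cite{Jiang}, and fix
$\zeta\in(0,1)$. The choice $h=\zeta/(2\tau_0^2)$ and $K=\lceil4/\zeta^2\rceil$
satisfies $Kh\leq T$ for a constant $L=L(\zeta)$, and it gives
\[
W_2(\pi,\Law(\hat a_K))\leq\zeta\tau_0\sqrt p+C_\zeta\sqrt{k\log p/n}.
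\]
When $k\log p=o(p)$, the right-hand side is $(\zeta+o_n(1))\tau_0\sqrt p$. In
the same regime, any bounded horizon $Kh$ leaves an error of
$(1+o_n(1))\tau_0\sqrt p$.

\section{(Frequentist) Contraction of the Posterior}\label{sec:stat}

It remains to prove the statistical fact used above. Small models are already
covered by Lemma~\ref{lem:drift}, and the others have too little prior mass to
matter.

\begin{proposition}[Contraction in $W_2$]\label{prop:stat}
Let $\gamma:=\cN(\beta^*,\tau_0^2I)$. Under Assumption~\ref{ass}, with
probability at least $1-3/p$, the event $\cE$ holds and
$W_2(\pi,\gamma)\lesssim\rho$.
\end{proposition}

\begin{proof}
Take $\theta=0$ and $t=0$ throughout. Let $\Pi_z$ and $\pi_z$ be the prior and
posterior laws of $\beta$ given $z$. Mixing couplings gives
\begin{equation}\label{eq:mix}
W_2^2(\pi,\gamma)\leq\sum_z\pi(z\mid y)\,W_2^2(\pi_z,\gamma).
\end{equation}

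\emph{Small models.} The Gaussian $\pi_z$ has mean $v(z)$ and block-diagonal
covariance, equal to $A_z^{-1}\preceq\frac{\sigma^2}{\omega n}I$ on $z$ and to
$\tau_0^2I$ off $z$. Couple it with $\gamma$ using the same fluctuations off $z$
and independent ones on $z$. This gives
$W_2^2(\pi_z,\gamma)\leq\|v(z)-\beta^*\|^2+Ck\eta$. Now apply
Lemma~\ref{lem:drift} to the family of all small models, for which
$\pi(z\mid y)\leq w(z)$. On $\cE$, these models contribute $O(\rho^2)$ to
\eqref{eq:mix}.

\emph{Other models.} These have $|z|>\ell:=k'-k$, where $\ell\lesssim k$ and
$\delta\ell\geq(4+\delta)k+4$. Let $Q$ be their contribution to \eqref{eq:mix}.
The independent coupling gives $W_2^2(\pi_z,\gamma)\leq\int f\,d\pi_z$ for
$f(\beta):=\|\beta-\beta^*\|^2+p\tau_0^2$. Consider the likelihood ratio
\[
\Lambda(x):=\exp\Big(\frac{\|\epsilon\|^2-\|y-Xx\|^2}{2\sigma^2}\Big),
\]
which has $\E_\epsilon\Lambda(x)=1$ for each fixed $x\in\R^p$. At $\theta=0$ and
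$t=0$ we have exactly $c(z)=r^{|z|}\int\Lambda(\beta_z)\,\Pi_z(d\beta)$. Hence,
by Lemma~\ref{lem:weights}, for every $y$,
\[
\pi(z\mid y)\,\pi_z(d\beta)
=\frac{r^{|z|}\Lambda(\beta_z)\,\Pi_z(d\beta)}{\sum_{z'}c(z')}
\leq\Big(\frac{Cp}r\Big)^kr^{|z|}\Lambda(\beta_z)\,\Pi_z(d\beta).
\]
We have $\int f\,d\Pi_z\leq\|\beta^*\|^2+2p\tau_1^2\lesssim p^3/n$. Since
$pr\leq1/2$, we also have
$\sum_{|z|>\ell}r^{|z|}\leq\sum_{i>\ell}(pr)^i\leq(pr)^\ell$. By Tonelli's
theorem, for some constant $C_1$,
\[
\E_\epsilon Q\leq\Big(\frac{Cp}r\Big)^k(pr)^\ell\,\frac{Cp^3}n
\leq\frac{C_1^k\,p^{(2+\delta)k-\delta\ell+3}}n
\leq\frac{C_1^k\,p^{-2k-1}}n\leq\frac1{np}.
\]
Markov's inequality gives $Q\leq1/n\leq\rho^2$ with probability at least
$1-1/p$. Intersecting this event with $\cE$ completes the proof.
\end{proof}

\section{Discussion}

The guarantee of \cite{Jiang} needs only that the posterior and its tilts
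estimate $\beta^*$ well. They need not identify its support, which is why
arbitrarily weak signals are allowed here. The refinement in
Proposition~\ref{prop:sharp} adds a practical point: to reproduce the spread of
the posterior, both the step size and the horizon should be measured in units of
$\tau_0^{-2}$.

Neither the original theorem nor our refinement describes the sampled law of the
$k$ active coordinates more finely than the estimation rate $\rho$. Credible
intervals for individual coefficients call for a finer guarantee, such as the
total variation bounds proved for other samplers in \cite{KSTZ25,KSTZ26}.

\begin{thebibliography}{99}

\bibitem{AgB}
{\sc A.~Aghapour and E.~Bayraktar}, {\em When diffusion model can ignore
dimension: An entropy-based theory}, arXiv:2605.07969 (2026).

\bibitem{AB}
{\sc Y.~Atchad\'e and A.~Bhattacharyya}, {\em An approach to large-scale
quasi-Bayesian inference with spike-and-slab priors}, arXiv:1803.10282 (2018).

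\bibitem{BDDD}
{\sc J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis}, {\em Nearly
$d$-linear convergence bounds for diffusion models via stochastic
localization}, arXiv:2308.03686 (2023).

\bibitem{CSV}
{\sc I.~Castillo, J.~Schmidt-Hieber, and A.~van~der Vaart}, {\em Bayesian linear
regression with sparse priors}, Ann. Statist., 43 (2015), pp.~1986--2018.

\bibitem{DT}
{\sc A.~Dalalyan and A.~B. Tsybakov}, {\em Aggregation by exponential weighting,
sharp PAC-Bayesian bounds and sparsity}, Mach. Learn., 72 (2008), pp.~39--61.

\bibitem{AMS}
{\sc A.~El~Alaoui, A.~Montanari, and M.~Sellke}, {\em Sampling from the
Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic
localization}, in FOCS, 2022, pp.~323--334.

\bibitem{Eldan}
{\sc R.~Eldan}, {\em Thin shell implies spectral gap up to polylog via a
stochastic localization scheme}, Geom. Funct. Anal., 23 (2013), pp.~532--569.

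\bibitem{GGV}
{\sc S.~Ghosal, J.~K. Ghosh, and A.~van~der Vaart}, {\em Convergence rates of
posterior distributions}, Ann. Statist., 28 (2000), pp.~500--531.

\bibitem{Jiang}
{\sc Q.~Jiang}, {\em From estimation to sampling for Bayesian linear regression
with spike-and-slab prior}, arXiv:2307.05558 (2023).

\bibitem{KSTZ25}
{\sc S.~Kumar, P.~Sarkar, K.~Tian, and Y.~Zhu}, {\em Spike-and-slab posterior
sampling in high dimensions}, in COLT, PMLR 291, 2025, pp.~3407--3462.

\bibitem{KSTZ26}
{\sc S.~Kumar, P.~Sarkar, K.~Tian, and Y.~Zhu}, {\em High-magnetization sampling
at low temperatures: Ising models and Bayesian sparse linear regression},
arXiv:2609.08873 (2026).

\bibitem{LB}
{\sc G.~Leung and A.~R. Barron}, {\em Information theory and mixing
least-squares regressions}, IEEE Trans. Inform. Theory, 52 (2006),
pp.~3396--3410.

\bibitem{LS}
{\sc R.~S. Liptser and A.~N. Shiryaev}, {\em Statistics of Random Processes I:
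General Theory}, 2nd ed., Springer, 2001.

\bibitem{MW}
{\sc A.~Montanari and Y.~Wu}, {\em Provably efficient posterior sampling for
sparse linear regression via measure decomposition}, arXiv:2406.19550 (2024).

\bibitem{PG}
{\sc E.~Pierret and B.~Galerne}, {\em Diffusion models for Gaussian
distributions: Exact solutions and Wasserstein errors}, arXiv:2405.14250 (2024).

\bibitem{RT}
{\sc P.~Rigollet and A.~B. Tsybakov}, {\em Sparse estimation by exponential
weighting}, Statist. Sci., 27 (2012), pp.~558--575.

\end{thebibliography}

\end{document}
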